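# Alternating Sign Matrices and the Number of Solutions of the Extended SeDJoCo Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Likelihood (ML) separation in semi-blind Gaussian Independent Vector Analysis (IVA), with $M$ datasets of $K$ sources, leads to $MK^2$ quadratic equations known as the extended "Sequentially Drilled" Joint Congruence (SeDJoCo) problem. Weiss, Yeredor, Cheema and Haardt described a family of $K!$ solutions and gave the upper bound $2^{MK^2}$. We ask for the true number. We show that a generic problem has exactly $N_K^M$ complex solutions, where $N_K$ counts the $K\times K$ alternating sign matrices with weight 2 for each nonzero entry. For every $K$ and $M$, all these solutions can be real. With positive definite target-matrices, as in IVA, they can all be real whenever $M\ge K/2$, and at least a fraction $K^{-K}$ of them can be real in every case. Consequently, the largest number of nondegenerate stationary points of the Gaussian IVA likelihood is $(\pi/2+o(1))^{MK^2}$ as $K\to\infty$.

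## I. Introduction

The SeDJoCo equations are the likelihood equations of semi-blind Gaussian source separation [2], and the stationarity conditions of a determinant maximization problem [3]. Their complex-valued version arises in each step of auxiliary-function IVA [4]. They are usually solved by local iterations, which may return a solution other than the ML estimate [5]. It is therefore natural to ask how many solutions compete with that estimate.

### A. The Extended SeDJoCo Equations

Let $n=KM$. A *target set* consists of matrices $\Omega_1,\dots,\Omega_K$ of size $n\times n$, whose $K\times K$ blocks are the target-matrices $Q_k^{(m,\ell)}$. The unknowns are $K\times K$ matrices $B^{(1)},\dots,B^{(M)}$. Write $b_k^{(m)\top}$ for the $k$-th row of $B^{(m)}$, and stack $b_k^{(1)},\dots,b_k^{(M)}$ into a vector $\tilde b_k$. Let $\psi_k^{(m)}$ be the $m$-th block of $\Omega_k\tilde b_k$. The extended SeDJoCo problem of [1] is

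$$
b_j^{(m)\top}\psi_k^{(m)}=\delta_{jk},\qquad 1\le j,k\le K,\quad 1\le m\le M. \tag{1}
$$

When the $\Omega_k$ are symmetric and Positive Definite (PD), the real solutions are the stationary points of the log-likelihood

$$
\sum_m\log|\det B^{(m)}|-\tfrac12\sum_k\tilde b_k^\top\Omega_k\tilde b_k .
$$

We also consider (1) over $\mathbb C$, without conjugation. A solution is *simple* if the Jacobian of (1) is nonsingular there, and *isolated* if it is isolated among the complex solutions. Unless stated otherwise, the $2^K$ sign changes $\tilde b_k\to\pm\tilde b_k$ are counted separately.

### B. From Permutations to Alternating Sign Matrices

In [1], Bézout's theorem supplies the bound $2^{MK^2}$, and a permutation argument suggests $K!$ essentially different solutions. We find that the solutions are indexed by a larger class than the permutations.

An Alternating Sign Matrix (ASM) is a square matrix whose row and column sums equal 1, and whose partial sums along each row and column lie in $\{0,1\}$. Its entries are $0$ or $\pm1$, and the ASMs with no $-1$ are the permutation matrices. With $|S|$ denoting the number of nonzero entries of $S$, put

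$$
N_K=\sum_{S\ \text{a}\ K\times K\ \text{ASM}}2^{|S|}. \tag{2}
$$

We prove that the generic number of solutions is $N_K^M$, and that this is also the maximal number of simple real solutions.

The coupling between datasets leaves the complex count unchanged, but it can be used to make solutions real. With PD targets and at least $K/2$ datasets, we use it to make all of them real.

### C. Relation to Earlier Work

For $M=1$ and $K=2$, the problem reduces to a generalized eigendecomposition (see [4]). We know of no earlier exact count for $K\ge3$. Friedman and Hoşten [6] study the analogous count for sums of quadratic forms under an orthogonality constraint, largely by computation.

The closest work in method is that of Knutson and Zinn-Justin [7]. They scale the entries of a pair of matrices by $t^{\pm ij}$ to degenerate the lower-upper scheme, and they obtain degrees as sums of powers of 2 over lattice configurations. Our scaling (4) and limit equations (7) adapt theirs. We add a lifting result that allows arbitrary coupling and tracks simplicity and reality, and we construct the targets with many real solutions. Separating scales to produce real solutions is a familiar strategy [8]. The determinant formula and the asymptotics of (2) are known, and we quote them from [11].

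Section II reduces (1) to one small system per source. Sections III and IV count the complex and the real solutions. Section V gives numerical values and an example, and Section VI concludes.

## II. Reduction to One System per Source

### A. Row Systems

For any $K\times K$ array $\sigma$, define the partial sums

$$
v_{ki}=\sum_{r<k}\sigma_{ri},\qquad h_{ki}=\sum_{j<i}\sigma_{kj}.
$$

When $\sigma=S$ is an ASM, each position $(k,i)$ is of exactly one of three kinds:

- *$x$-type:* $v_{ki}\ne h_{ki}$, which forces $S_{ki}=0$;
- *$y$-type:* $v_{ki}=h_{ki}$ and $S_{ki}=0$;
- *active:* $v_{ki}=h_{ki}$ and $S_{ki}=1-2v_{ki}$.

Fix permutations $\tau_1,\dots,\tau_M$ of $\{1,\dots,K\}$. They are the identity everywhere except in Section IV-B. Index the coordinates of $\mathbb C^n$ by $p=(m,i)$.

Let $\mathbf S=(S^{(1)},\dots,S^{(M)})$ be a tuple of ASMs, and let $k$ be a source index. Coordinate $p=(m,i)$ inherits the kind of position $(\tau_m(k),i)$ of $S^{(m)}$, and the entry there is its *weight* $s_p$. The weights sum to $M$. For an $n\times n$ matrix $R$, the $k$-th *row system* of $\mathbf S$ has the unknown $x\in\mathbb C^n$ and reads, with $y=Rx$,

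$$
x_p=0\ \ (x\text{-type}),\qquad y_p=0\ \ (y\text{-type}),\qquad x_py_p=s_p\ \ (\text{active}). \tag{3}
$$

### B. Scaled Target-Matrices

For $t\ne0$, let $D=\operatorname{diag}(t,t^2,\dots,t^K)$, and let $\Delta_k$ be block diagonal with blocks $D^{\tau_1(k)},\dots,D^{\tau_M(k)}$. Given matrices $R_1,\dots,R_K$, set

$$
\Omega_k=\Delta_k^{-1}R_k\Delta_k^{-1},\qquad x_k=\Delta_k^{-1}\tilde b_k,\qquad y_k=R_kx_k. \tag{4}
$$

The datasets now interact only through $y_k=R_kx_k$. For the following computation we fix one dataset, drop its index, and renumber its rows so that its $\tau_m$ is the identity. The corresponding blocks $x_k,y_k\in\mathbb C^K$ satisfy $b_k=D^kx_k$ and $\psi_k=D^{-k}y_k$.

A one-sided inverse of a square matrix is two-sided, so (1) is equivalent to $\sum_r\psi_rb_r^\top=I$. Define a matrix $U_k$, polynomial in $(x,y,t)$, by

$$
(U_k)_{ij}=
\begin{cases}
\ \ \ \sum_{r<k}t^{(k-r)(i-j)}y_{ri}x_{rj},& i\ge j,\\[2pt]
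-\sum_{r\ge k}t^{(k-r)(i-j)}y_{ri}x_{rj},& i<j.
\end{cases} \tag{5}
$$

At a solution of (1), both cases agree with the entries of $D^k\big(\sum_{r<k}\psi_rb_r^\top\big)D^{-k}$. Hence $U_k^\top x_k=0$, $U_ky_k=0$ and $x_k^\top y_k=1$. In particular, the vectors

$$
F_k=U_k^\top x_k,\qquad G_k=U_ky_k+(x_k^\top y_k-1)\,y_k \tag{6}
$$

vanish. This derivation is valid over any commutative ring in which $t$ is invertible. Thus, for fixed $t\ne0$, the entries of (6) lie in the ideal generated by (1).

At $t=0$, let $\sigma_{ki}=x_{ki}y_{ki}$, with partial sums $v_{ki}$ and $h_{ki}$. Then $U_k$ is upper triangular, with diagonal entries $v_{ki}$ and with entries $-y_{ki}x_{kj}$ above the diagonal. Therefore

$$
F_{ki}=x_{ki}(v_{ki}-h_{ki}),\qquad G_{ki}=y_{ki}(v_{ki}+h_{ki}+\sigma_{ki}-1). \tag{7}
$$

### C. Lifting the Solutions

We use the standard fact that an isolated zero of a square holomorphic system *persists*: every small enough perturbation of the system has a zero in any prescribed neighborhood of it [9].

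**Proposition 1 (lifting).** *Fix $\mathbf S$ and matrices $R_1^*,\dots,R_K^*$. For each $k$, let $x_k^*$ be a simple solution of the $k$-th row system with $R=R_k^*$. For every sufficiently small ball around $x^*=(x_1^*,\dots,x_K^*)$, there is a $\delta>0$ with the following property. If $0<|t|<\delta$ and $\|R_k-R_k^*\|<\delta$ for all $k$, then (1) with the targets (4) has exactly one solution $x$ in the ball. This solution is simple, and it is real if $x^*$, $t$ and the $R_k$ are real.*

*Proof.* In each dataset, select $F_{ki}$ at the $x$-type positions and $G_{ki}$ at the others. This gives a square system $H(x,t,R)=0$. At $x^*$ we have $\sigma=S$ in each dataset, so (7) shows that $H(x^*,0,R^*)=0$.

Let $\dot x$ lie in the kernel of the Jacobian of $H$ with respect to $x$ at this point, and let $\dot y_k=R_k^*\dot x_k$. Differentiating (7) gives the following.

- At an $x$-type position, $x^*_{ki}=0$ and $v_{ki}-h_{ki}=\pm1$. Hence $\dot x_{ki}=0$ and $\dot\sigma_{ki}=0$.
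- At a $y$-type position, $y^*_{ki}=0$ and $v_{ki}+h_{ki}-1=\pm1$. Hence $\dot y_{ki}=0$ and $\dot\sigma_{ki}=0$.
- At an active position, $y^*_{ki}\ne0$. Hence $\dot\sigma_{ki}=-\dot v_{ki}-\dot h_{ki}$.

Induction over $(k,i)$ in lexicographic order gives $\dot\sigma=0$. So each $\dot x_k$ solves the linearization of (3), and $\dot x=0$.

By the implicit function theorem, $H$ has exactly one zero in the ball when $\delta$ is small. This zero is simple, and it is real for real data, by conjugation. Every solution of (1) is a zero of $H$, so the ball contains at most one solution. Since $H$ lies in the ideal of (1), its Jacobian at a solution factors through that of (1), so the solution is simple. Appendix A shows that the ball does contain a solution. $\square$

Call $\mathbf S$ *fully real* for real matrices $R_1,\dots,R_K$ if each of its row systems has $2^a$ simple real solutions, where $a$ is that system's number of active coordinates. The products $x_py_p$ determine $\mathbf S$, so different tuples give different points $x^*$. For small $t>0$, the number of simple real solutions of (1) is therefore at least

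$$
\sum_{\mathbf S\ \text{fully real}}2^{|S^{(1)}|+\dots+|S^{(M)}|}. \tag{8}
$$

The same bound holds for all nearby real target sets. If every tuple is fully real, (8) equals $N_K^M$.

## III. The Number of Complex Solutions

**Theorem 1 (the exact count).** *Let $\mathcal V$ be a complex linear space of target sets that contains all target sets with diagonal $\Omega_k$. Outside the zero set of a nonzero polynomial on $\mathcal V$, system (1) has exactly $N_K^M$ solutions, all simple. No target set has more than $N_K^M$ isolated solutions.*

In particular, the count is the same for general, symmetric, decoupled and diagonal targets.

*Proof.* Take $R_k^*=I$. Then (3) becomes $x_p=0$ at the inactive coordinates and $x_p^2=s_p$ at the active ones. Proposition 1 therefore applies at every point of the set $\mathcal Z$ of entrywise square roots of tuples of ASMs. This set has $N_K^M$ elements.

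We claim that all solutions approach $\mathcal Z$ as $t\to0$ and $R_k\to I$. Consider any sequence of solutions along such a limit.

Suppose that a subsequence has $\|x\|\to\infty$. The expression $G_{ki}+y_{ki}$ is a homogeneous cubic in $(x,y)$ whose coefficients are polynomials in $t$. Divide $G_{ki}=0$ by $\|x\|^3$ and pass to a limit point $x\neq0$ of the normalized solutions. It satisfies $y=x$ and

$$
x_{ki}(v_{ki}+h_{ki}+\sigma_{ki})=0 .
$$

Choose a dataset in which $x$ is nonzero, and its lexicographically first nonzero entry. There $v_{ki}=h_{ki}=0$, so $x_{ki}^3=0$, a contradiction.

The sequence is thus bounded. At any limit point, the expressions (7) vanish, $y=x$, and every row of $\sigma$ sums to 1. Assume inductively that $v_{ki},h_{ki}\in\{0,1\}$.

- If $v_{ki}\neq h_{ki}$, then $F_{ki}=0$ gives $\sigma_{ki}=0$.
- If $v_{ki}=h_{ki}$, then $G_{ki}=0$ gives $\sigma_{ki}\in\{0,\,1-2v_{ki}\}$.

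In both cases, $v_{ki}+\sigma_{ki}$ and $h_{ki}+\sigma_{ki}$ lie in $\{0,1\}$. Hence all partial sums lie in $\{0,1\}$. The entries total $K$, so every column sums to 1. Thus $\sigma$ is an ASM, which proves the claim.

It follows that there are exactly $N_K^M$ solutions, all simple, whenever $t\neq0$ and all $R_k-I$ are small. Fixing $t$, we see that the set $\mathcal G$ of target sets with this property contains a neighborhood of a diagonal target set.

The set $\mathcal G$ is constructible by Chevalley's theorem. A constructible subset of $\mathcal V$ with nonempty interior contains a nonempty Zariski-open subset, which proves the first assertion. In particular, $\mathcal G$ is dense among all target sets. The second assertion follows because isolated solutions persist. $\square$

For $R_k=I$, the solutions labeled by permutation matrices are those in which every $B^{(m)}$ is a scaled permutation matrix. For $M=1$ there are $K!$ of them up to signs, matching the family described in [1]. All remaining solutions are labeled by ASMs that contain a $-1$.

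**Corollary 1 (formula and growth).** *For an absolute constant $C_0>0$,*

$$
N_K=2^K\det\left[\tfrac{1+(-1)^{i+j}}{2}\tbinom{i+j}{i}\right]_{i,j=0}^{K-1}
=C_0\,K^{1/12}\Big(\frac\pi2\Big)^{K^2}\big(1+O(K^{-1})\big). \tag{9}
$$

*Proof.* ASMs correspond bijectively to states of the six-vertex model with domain wall boundary conditions, and their nonzero entries are the vertices of weight $c$ [10]. So $N_K$ is the partition function at $a=b=1$, $c=2$.

The Izergin–Korepin formula [11, (1.7)–(1.8)] expresses this partition function as $\det[\varphi^{(i+j)}(0)/(i!\,j!)]_{i,j=0}^{K-1}$, with $\varphi(x)=2/(1-x^2)$. This gives the first equality. The second is [11, Theorem 2] at $x=0$. $\square$

## IV. The Number of Real Solutions

### A. General Real Target-Matrices

**Theorem 2 (all solutions can be real).** *For every $K$ and $M$, there is a nonempty open set of real target sets for which (1) has $N_K^M$ simple real solutions.*

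*Proof.* Order the coordinates lexicographically. We construct one lower triangular matrix $R$ with unit diagonal and take $R_k=R$ for all $k$. Then $y_p=x_p+c_p$, where $c_p=\sum_{q<p}R_{pq}x_q$.

Suppose that the rows of $R$ before row $p$ have been chosen, and that in every row system the equations before $p$ have $2^a$ simple real solutions. Here $a$ is the number of active coordinates before $p$. These partial solutions are nonzero vectors when $a>0$, and the only one is zero when $a=0$. They are finite in number, so we can choose row $p$ such that $|c_p|>2$ at every nonzero one.

Equation $p$ is one of

$$
x_p=0,\qquad x_p=-c_p,\qquad x_p^2+c_px_p-s_p=0 .
$$

The discriminant $c_p^2+4s_p$ is positive when $a>0$. It is also positive when $a=0$, because the first active weight is $+1$. The Jacobian stays triangular with nonzero diagonal, so the induction continues.

Every tuple is thus fully real, and (8) applies. $\square$

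### B. Positive Definite Target-Matrices

The triangular construction is unavailable for symmetric targets. We replace it by a reduction of the row systems to polynomial factorization.

Attach distinct real *nodes* $z_1,\dots,z_n$ to the coordinates. For $s\in\{0,\pm1\}^n$ with support $\mathcal A$ and positive sum, put

$$
g_s(z)=\sum_{p\in\mathcal A}s_p\prod_{q\in\mathcal A\setminus\{p\}}(z-z_q).
$$

This polynomial has degree $|\mathcal A|-1$ and leading coefficient $\sum_p s_p$. We call $s$ *split* if all roots of $g_s$ are real and simple. For $\eta>0$, define

$$
R(\eta)_{pq}=\sum_{j=0}^{n-1}(\eta z_pz_q)^j .
$$

This matrix is PD, because the Vandermonde matrix of the nodes is invertible.

**Lemma 1 (row systems and factorizations).** *Suppose that a row system has $a$ active coordinates and that its weight vector $s$ is split. For all small $\eta>0$, the system with $R=R(\eta)$ has $2^a$ simple real solutions.*

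*Proof.* Fix $d\in\{0,\dots,n-1\}$, and write $\alpha_+=\max(\alpha,0)$. Introduce new unknowns $u_0,\dots,u_{n-1}$ by

$$
\xi=\eta^{d/2}x,\qquad \sum_p\xi_pz_p^j=\eta^{(d-j)_+}u_j .
$$

Then $\zeta=\eta^{-d/2}y$ satisfies $\zeta_p=\sum_j\eta^{(j-d)_+}u_jz_p^j$. Both $\xi$ and $\zeta$ are linear in $u$ and polynomial in $\eta$. System (3) keeps its form with $(\xi,\zeta)$ in place of $(x,y)$, so we may study it at $\eta=0$.

At $\eta=0$, put

$$
\omega(z)=\prod_p(z-z_p),\qquad f(z)=\sum_{j\le d}u_jz^j,\qquad \phi(z)=\omega(z)\sum_p\frac{\xi_p}{z-z_p}.
$$

Then $\zeta_p=f(z_p)$ and $\xi_p=\phi(z_p)/\omega'(z_p)$. At infinity, $\phi/\omega=u_dz^{-d-1}+O(z^{-d-2})$. The map $u\mapsto(f,\phi)$ is injective. By dimension, it is onto the pairs with $\deg f\le d$ and $\deg\phi\le n-1-d$ whose coefficients of $z^d$ and $z^{n-1-d}$, respectively, are equal.

Let $\omega_x$ and $\omega_y$ be the products of $z-z_p$ over the $x$-type and the $y$-type coordinates. The linear equations in (3) say that $\phi=\omega_x\phi_1$ and $f=\omega_yf_1$. The active equations say that $f_1\phi_1$ agrees with $g_s$ at the $a$ active nodes. Both have degree at most $a-1$, so the system becomes

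$$
f_1\phi_1=g_s .
$$

Distribute the $a-1$ roots of $g_s$ between $f_1$ and $\phi_1$ in any way. Take both leading coefficients equal to $\sqrt M$, or both equal to $-\sqrt M$. This gives $2^a$ real solutions, each belonging to the value $d=\deg f$.

These solutions are simple. The linearized system gives $\dot f_1\phi_1+f_1\dot\phi_1=0$, with $\deg\dot f_1\le\deg f_1$. Since $f_1$ and $\phi_1$ are coprime, $(\dot f_1,\dot\phi_1)=\lambda(f_1,-\phi_1)$ for a scalar $\lambda$. Equality of the leading coefficients forces $\lambda=0$.

Each solution therefore continues to a simple real solution for small $\eta>0$. Those with the same $d$ remain distinct. Those with different $d$ are distinct too, because

$$
\eta^j\Big(\sum_px_pz_p^j\Big)^2=\eta^{|j-d|}u_j^2\longrightarrow M\delta_{jd}\qquad(\eta\to0).\qquad\square
$$

**Lemma 2 (choice of nodes).** *There are nodes $z_1<\dots<z_n$ such that a nonzero $s\in\{0,\pm1\}^n$ is split whenever all its partial sums, from the first nonzero entry on, are positive.*

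*Proof.* Use induction on $n$, and write $s=(s',s_n)$. The cases $s_n=0$ and $s'=0$ are immediate. Otherwise $s'$ is split, and

$$
g_s=(z-z_n)\,g_{s'}+s_n\prod_{q<n,\ s_q\ne0}(z-z_q).
$$

As $z_n\to\infty$, we have $-g_s/z_n\to g_{s'}$ coefficientwise. For large $z_n$, the polynomial $g_s$ therefore has one simple real root near each root of $g_{s'}$. Its one remaining root tends to infinity and must also be real. A single large $z_n$ serves all of the finitely many vectors $s$. $\square$

**Theorem 3 (positive definite targets).** *Let $\rho(K,M)$ be the largest number of simple real solutions of (1) over symmetric PD target sets, and let $w=\lceil K/(2M)\rceil$. Then*

$$
(2w-1)^{-K}N_K^M\ \le\ \rho(K,M)\ \le\ N_K^M. \tag{10}
$$

*In particular, $\rho(K,M)=N_K^M$ when $M\ge K/2$. Equality also holds when $K\le4$. Moreover, $\rho(K,M)^{1/(MK^2)}\to\pi/2$ as $K\to\infty$, uniformly in $M$.*

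*Proof.* The upper bound follows from Theorem 1.

For the lower bound, note that a $-1$ in row $j$ of an ASM can occur only in one of the $j-1$ columns with $v_{ji}=1$. So row $j$ has at most $2j-1$ nonzero entries. By reflection, the same holds for row $K+1-j$.

Divide the sources into $M$ possibly empty groups of size at most $2w$. Choose $\tau_m$ to send the $m$-th group into the first $w$ and the last $w$ rows. If source $k$ is in group $m$, then its row system has at most $2w-1$ active coordinates in dataset $m$, for every $\mathbf S$.

For this source, list the $n$ coordinates as follows. Those of dataset $m$ come first, in a uniformly random order chosen independently for each $k$. The other datasets follow one at a time, each in its natural order. Assign the nodes of Lemma 2 along this list.

Fix $\mathbf S$. Each dataset in natural order has partial sums in $\{0,1\}$ and total 1. The hypothesis of Lemma 2 therefore holds as soon as it holds for the first dataset on the list.

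That dataset contributes $a\le2w-1$ weights $\pm1$ with total 1. By the cycle lemma [12], exactly one of the $a$ cyclic shifts of such a sequence has all partial sums positive. So the weight vector of source $k$ is split with probability at least $1/(2w-1)$. All $K$ weight vectors are split with probability at least $(2w-1)^{-K}$.

By averaging, there is a choice of orders for which the tuples with all weight vectors split have total weight $\sum 2^{|S^{(1)}|+\dots+|S^{(M)}|}$ at least $(2w-1)^{-K}N_K^M$. Let $R_k=R(\eta)$, built from the nodes assigned to source $k$. For small $\eta$, Lemma 1 makes all these tuples fully real. The targets (4) are symmetric and PD for $t>0$, so (8) proves (10).

If $M\ge K/2$, then $w=1$. For $K\le4$, the only other cases are $M=1$ with $K=3$ or $4$. Choose $z_2<z_1<z_3$ or $z_2<z_1<z_4<z_3$, respectively. A row of an ASM then has one nonzero entry, or three with signs $+,-,+$. In the latter case, the node of the $-1$ never lies between the other two. So $\sum_ps_p/(z-z_p)$ has a zero of odd order between those two nodes, and the quadratic $g_s$ has two distinct real roots. By Lemma 1, every ASM is fully real.

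The final assertion follows from (9), (10) and $2w-1\le K$. $\square$

### C. Consequences for Gaussian IVA

In the model of [1], dataset $m$ is observed as a matrix $X^{(m)}\in\mathbb R^{K\times T}$, and source $k$ has a known PD covariance matrix $\bar C_k\in\mathbb R^{MT\times MT}$. With $\mathcal X$ the block diagonal matrix of the $X^{(m)}$, the targets are $\Omega_k=T^{-1}\mathcal X\bar C_k^{-1}\mathcal X^\top$.

**Corollary 2 (the likelihood equations).** *Fix $T\ge K$ and invertible mixing matrices.*

1. *For almost every choice of covariance matrices, the likelihood equations have exactly $N_K^M$ complex solutions with probability 1.*
2. *For some choice of covariance matrices, the likelihood has $\rho(K,M)$ nondegenerate stationary points with positive probability.*

*Proof.* At the data point $X^{(m)}=\sqrt T\,[\,I_K\ \ 0\,]$, each $\Omega_k$ is a principal submatrix of $\bar C_k^{-1}$. It can therefore be any symmetric PD matrix. The data have an everywhere positive density, and simple real solutions survive small real perturbations. This proves the second assertion.

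The same observation shows that the polynomial of Theorem 1 for symmetric targets pulls back to a nonzero polynomial in the data and the $\bar C_k^{-1}$. Fubini's theorem gives the first assertion. $\square$

## V. Numerical Values and an Example

The table compares the counts for $M=1$, with solutions identified up to row signs.

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Permutations, $K!$ | 2 | 6 | 24 | 120 | 720 |
| Exact count, $N_K/2^K$ | 2 | 10 | 120 | 3576 | 259856 |
| Bézout bound, $2^{K^2-K}$ | 4 | 64 | 4096 | $2^{20}$ | $2^{30}$ |

One of the sizes simulated in [1] is $K=5$, $M=4$. For this size the generic count is $114432^4\approx1.7\cdot10^{20}$, whereas the Bézout bound is about $1.3\cdot10^{30}$. By Theorem 3, all these solutions can be real with PD targets.

The value $N_3=80$ is attained by an example that can be solved by hand. Let $M=1$ and $\Omega_k=I+e_ke_k^\top$, and let $\mathbf 1$ be the all-ones vector. For $\{j,k,l\}=\{1,2,3\}$, system (1) says that the entrywise product of $b_j$ and $b_k$ is orthogonal to $\mathbf 1+e_j$ and $\mathbf 1+e_k$. This product is therefore a multiple of $\mathbf 1-4e_l$.

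Hence either all rows have disjoint supports, or all have full support. The first case gives 48 scaled permutation matrices. In the second case, the three products determine $B$ up to row scalings and column signs. After normalization we obtain the 32 matrices formed from

$$
B=\frac1{\sqrt{20}}\begin{bmatrix}-1&3&3\\3&-1&3\\3&3&-1\end{bmatrix}
$$

by changing the signs of rows and columns. This gives 80 solutions, all real.

## VI. Conclusion

We determined the generic number of solutions of the extended SeDJoCo equations, and showed that it is also the sharp bound on the number of simple real solutions. For PD targets, the bound is attained when $K\le\max(2M,4)$. In the remaining cases, the maximum is determined up to a factor of at most $K^K$, which fixes its growth constant at $\pi/2$.

We have not decided whether the PD bound is attained exactly when $K>\max(2M,4)$. The real counts are worst-case results, and our general constructions use badly conditioned targets. They do not describe how many solutions are real for typical data, or how many are local maxima.

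## Appendix A: Existence of the Lifted Solution

We complete the proof of Proposition 1 by constructing a square system whose zeros solve (1). As in Section II-B, the construction is made separately in each dataset, with its rows renumbered.

*The manifold.* Let $\mathcal C_k$ be the set of triples $(V,x,y)$ satisfying

$$
V^2=V,\quad \operatorname{rank}V=k-1,\quad Vy=0,\quad x^\top V=0,\quad x^\top y=1 .
$$

The idempotent $K\times K$ matrices of rank $k$ form a complex manifold of dimension $d_k=2k(K-k)$. Hence $\mathcal C_k$ is a manifold of dimension $d_{k-1}+2(K-k)+1$, and

$$
\dim\prod_{k=1}^K\mathcal C_k=K^2+\sum_{k=1}^{K-1}d_k .
$$

On this product, $L_k=V_k+y_kx_k^\top$ is an idempotent of rank $k$. In particular, $V_1=0$ and $L_K=I$.

*The base point.* Let $y_k^*=R_k^*x_k^*$, and let $V_k^*$ be (5) evaluated at $(x^*,y^*,0)$. By the definition of the three kinds of positions, both expressions in (7) vanish at every position. Also $x_k^{*\top}y_k^*=1$. Hence $V_k^*y_k^*=0$ and $x_k^{*\top}V_k^*=0$, and it follows that

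$$
(L_k^*)^2-L_k^*=(V_k^*)^2-V_k^* .
$$

The matrix $V_k^*$ is upper triangular with diagonal entries $v_{ki}\in\{0,1\}$. The matrix $L_k^*$ is lower triangular with diagonal entries $v_{k+1,i}\in\{0,1\}$. Both sides of the last identity therefore vanish. Since $\operatorname{tr}V_k^*=k-1$, the base point lies in $\prod_k\mathcal C_k$.

*The equations.* For $1\le k<K$, let $J=\{i:v_{k+1,i}=1\}$, computed from the ASM, and let $J'$ be its complement. Then $|J|=k$. For the $d_k$ pairs $(i,j)$ with exactly one index in $J$, impose

$$
(V_{k+1})_{ij}=t^{i-j}(L_k)_{ij}\quad(i>j),\qquad
(L_k)_{ij}=t^{j-i}(V_{k+1})_{ij}\quad(i<j). \tag{11}
$$

Take (11) in all datasets, together with the $MK^2$ equations $y_k=R_kx_k$. This is a square holomorphic system on the product of all the manifolds. The base point solves it at $t=0$, $R=R^*$.

*Recovering the diagonal blocks.* Every idempotent $P$ satisfies

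$$
(2P_{JJ}-I)^2=I-4P_{JJ'}P_{J'J},\qquad (I-2P_{J'J'})^2=I-4P_{J'J}P_{JJ'}. \tag{12}
$$

Near the base point, for $P=L_k$ or $P=V_{k+1}$, the matrices squared in (12) have their spectra in the open right half-plane. This remains true after any diagonal similarity. A square root with such a spectrum is unique [13, Theorem 1.29]. So these idempotents are determined by their off-diagonal blocks.

*The base point is isolated.* Consider a nearby zero at $t=0$, $R=R^*$. By (11), the off-diagonal blocks of $L_k$ have nonzero entries only at positions with $i>j$. The products in (12) are then strictly lower triangular. The square roots are given by finite binomial series, so they are lower triangular with unit diagonal.

Hence $L_k$ is lower triangular, and its diagonal is the indicator of $J$. Likewise, $V_{k+1}$ is upper triangular with the same diagonal. The relation $L_k-V_k=y_kx_k^\top$ now gives $\sigma=S$, and shows that $V_k$ equals (5) at $t=0$. The equations of $\mathcal C_k$ then give $H(x,0,R^*)=0$. We showed in Section II-C that $x^*$ is a simple zero of this system. So $x=x^*$, and the zero is the base point.

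*Perturbation.* By persistence, there is a zero arbitrarily close to the base point for all $(t,R)$ close enough to $(0,R^*)$. When $t\ne0$, (11) says that the idempotents $V_{k+1}$ and $DL_kD^{-1}$ have the same off-diagonal blocks. By (12), they are equal. Starting from $V_1=0$, induction gives

$$
D^{-k}L_kD^k=\sum_{r\le k}D^{-r}y_rx_r^\top D^r=\sum_{r\le k}\psi_rb_r^\top .
$$

For $k=K$, the left side is $I$. Hence (1) holds. $\square$
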